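# THIRD ORDER MARKOV CHAIN SCHEMES AND THE LEAST WORK OF GAUSS–SEIDEL ITERATION FOR ELLIPTIC BOUNDARY VALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner proposed to replace a nonlinear elliptic equation by a controlled Markov chain, to solve the resulting equations by Gauss–Seidel iteration, and to choose the chain and the ordering so that the iteration is fast. We determine how much these choices can gain. The chain must be independent of the cost data, and must charge the running cost at the current point. Accuracy is measured on five times continuously differentiable solutions, and the iteration starts from zero. The mesh, the stencil and the sequence of updates are arbitrary, and local consistency is not assumed.

For uniformly elliptic equations with smooth coefficients in a smooth domain in $\mathbb R^d$, the least number of updates for accuracy $\varepsilon$ has exact order $\varepsilon^{-(d+2)/3}\log(1/\varepsilon)$. The usual second order schemes have the exponent $(d+2)/2$. For degenerate equations in a cylinder, with positive drift but no noise along the axis and nondegenerate noise across it, the exact order is $\varepsilon^{-(d+2)/3}$. The upper bounds come from chains which converge with order three, the highest possible on a cubic grid. In particular, a uniformly elliptic problem in the plane has a second order scheme which is solved to that accuracy by $O(h^{-2/3}\log(1/h))$ sweeps.

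---

We study difference equations for

$$\min_{u\in U}\{L^uV(x)+k(x,u)\}=0\ \text{ in } D,\qquad V=B\ \text{ on }\partial D, \tag{*}$$

$$L^uV=\sum_{l,l'}a_{ll'}(x,u)\,\partial_l\partial_{l'}V+f(x,u)\cdot\nabla V .$$

Here $D\subset\mathbb R^d$ is a bounded domain, $U$ is a compact metric space, the data are continuous up to the boundary, and $a$ is symmetric and non-negative definite.

Kushner [1] chooses difference equations whose coefficients are transition probabilities, and proves that the nonlinear Gauss–Seidel method converges. In a remark after his Theorem 1, he advises selecting the scheme and the ordering so as to make the absorption probabilities large. Our question is how far this advice can be carried. We answer it, up to constant factors, in two cases.

**(N)** $\partial D$ is smooth and $a$ is positive definite on $\bar D\times U$.

**(P)** $D=\Omega\times(0,1)$, where $\Omega\subset\mathbb R^{d-1}$ is a smooth domain and $d\ge2$. On $\bar D\times U$, the last row and column of $a$ vanish, the remaining block is positive definite, and $f_d>0$.

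After an exchange of coordinates, (P) contains Example 1 of [1] with $a_{11}=a_{12}=0$ and $f>0$. The first order scheme used there has about $\varepsilon^{-2}$ unknowns at accuracy $\varepsilon$. We find that the right amount of work is $\varepsilon^{-4/3}$.

For a given scheme, the choice of ordering is treated by Varga [2] and by Greenberg and Vanderbei [3]. The closest lower bounds that we know for arbitrary sequences of updates are those of Paterson, Peres, Thorup, Winkler and Zwick [4] in one dimension, and of Florescu, Peres and Rácz [5]. The latter show that moving a fixed fraction of a point mass to distance $n$ takes order $n^{d+2}$ relaxations of the simple random walk on $\mathbb Z^d$. Our bound covers all accurate chains at once. Its counting step adapts the parabolic Aleksandrov–Bakel'man argument of Krylov and Tso [6]; see [7] for a discrete elliptic form.

The standard chains [8] converge with order at most two, and the truncation error of a scheme of positive type cannot have higher order [9]. The true error can, however, be smaller than the truncation error. Ditkowski [10] obtained third order for the heat equation by letting a first order truncation error alternate in sign, and we borrow this device. His third order scheme has a negative off-diagonal coefficient, so it does not define a chain. We show that the device can be made to work with probabilities, in any dimension and with a control, and that no chain can do better.

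Part I defines the class of methods, and Part II contains the constructions. Part III shows that accuracy alone limits the size of the jumps of a chain. Part IV turns this into the lower bounds.

## I. Markov Chain Schemes and Their Accuracy.

A *scheme* consists of the following.

- Finite sets $S$ and $\partial S$ of interior and boundary states. State $i$ has a position $x_i$, which lies in $D$ or on $\partial D$, respectively. Positions may be repeated.
- For $i\in S$, transition probabilities $p_{ij}(u)$, $j\in S\cup\partial S$, and times $t_i(u)>0$, all continuous in $u$.

These may depend on $D$, $a$ and $f$, but not on $k$ or $B$. A *policy* is a list $\pi=(u_i)_{i\in S}$. We require that, under every policy, the chain reaches $\partial S$ with probability one. The difference equations are

$$C(i)=\min_u\Big\{\sum_jp_{ij}(u)C(j)+t_i(u)k(x_i,u)\Big\}\quad(i\in S),\qquad C(j)=B(x_j)\quad(j\in\partial S). \tag{1}$$

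Under these conditions (1) has a unique solution. It is the least expected total cost, and a single policy attains it from all states. The same holds with a maximum in place of the minimum [11].

An *update* replaces the current value at one interior state by the right side of (1), evaluated at the current values. A Gauss–Seidel *sweep* updates each interior state once, in a fixed order. Work is measured by the number of updates.

A *test function* is a function $V$ on $\mathbb R^d$ with bounded continuous derivatives of orders $0$ to $5$, and $\|V\|$ is its $C^5$ norm. Polynomials and exponentials are made into test functions by a fixed cutoff far from $D$. A scheme has *accuracy* $\varepsilon$ if

$$|C(i)-V(x_i)|\le\varepsilon\|V\|\qquad(i\in S)$$

whenever $k$ and $B$ are such that the test function $V$ solves (\*).

We write $X\lesssim Y$, or $X=O(Y)$, for a bound whose constant depends only on $D,U,a,f$, and on the control $u_0$ and the level $\theta$ where these appear. The symbol $\asymp$ means a bound in both directions.

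Let $C_V^\pi$ be the cost of the policy $\pi$ for the data $k=-L^uV$, $B=V$.

**Lemma 1.** *Consider the inequality*

$$|C_V^\pi(i)-V(x_i)|\le\varepsilon\|V\|\quad\text{for all } i \text{ and all test functions } V. \tag{2}$$

*If (2) holds for every policy, then the scheme has accuracy $\varepsilon$. If the scheme has accuracy $\varepsilon$, then (2) holds for every constant policy $\pi\equiv u_0$.*

*Proof.* If $V$ solves (\*), then $k\ge-L^uV$, with equality at each point for some $u$. Hence $\min_\pi C_V^\pi\le C\le\max_\pi C^\pi_V$, which gives the first assertion.

For the second, note that $V$ solves (\*) with $k=-L^uV+n\operatorname{dist}(u,u_0)$. Let $C^{(n)}$ be the corresponding solution of (1), and let $\pi_n=(u_i^n)$ be optimal. Then

$$C_V^{\pi_n}(i)+n\,t_i(u_i^n)\operatorname{dist}(u_i^n,u_0)\le C^{(n)}(i)\le C_V^{u_0}(i).$$

The cost $C_V^\pi$ is continuous in $\pi$, and $t_i$ has a positive minimum. So $\pi_n\to u_0$ and $C^{(n)}\to C_V^{u_0}$ as $n\to\infty$. Q.E.D.

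## II. Schemes of Order Three, and Their Ordering.

The idea is most easily seen in one dimension.

**Example.** For $V''+k=0$ on the grid $h\mathbb Z$, put $J=(-1)^{x/h}$ and use

$$C(x)=\tfrac{13}{25}C(x-2Jh)+\tfrac5{25}C(x+Jh)+\tfrac7{25}C(x+3Jh)+\tfrac{12}5h^2k(x).$$

In units of $Jh$, the first four moments of the jump are $0,\ 24/5,\ 18/5,\ 156/5$. The truncation error is therefore only of first order. Now substitute $V+\frac58h^3JV'''$ for $C$, noting that the odd jumps reverse $J$. In the residual, the coefficients of $h^3JV'''$ and $h^4V''''$ are

$$\tfrac35-\tfrac58\cdot\tfrac{24}{25}=0,\qquad \tfrac{13}{10}-\tfrac58\cdot\tfrac{52}{25}=0 .$$

Thus a function within $O(h^3)$ of $V$ satisfies the difference equation up to $O(h^5)$.

In general we use one such sign for each of several directions. We also give each grid point a "clock" value, which nearly every step lowers. One sweep then accounts for many steps of the chain.

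**Theorem 1.** *Assume (N). There are constants $c_1,\varepsilon_0>0$ such that, whenever $c_1h^3\le\varepsilon\le\varepsilon_0$, there is a scheme of accuracy $\varepsilon$ with $S=D\cap h\mathbb Z^d$ and $O(1)$ successors for each state. For a suitable ordering, and any $k$, $B$ and initial vector $C_0$, the result $C_n$ of $n$ sweeps satisfies*

$$\max_i|C_n(i)-C(i)|\le A\Big(\frac A{A+1}\Big)^n\max_i|C_0(i)-C(i)|,\qquad A\lesssim1+h^d\varepsilon^{-(d+2)/3}. \tag{3}$$

**Remark.** The choice $\varepsilon=c_1h^3$ gives a third order scheme with a stencil of width $O(h)$. It reduces the iteration error by the factor $\varepsilon$ in $O(\varepsilon^{-(d+2)/3}\log(1/\varepsilon))$ updates.

The choice $\varepsilon=h^2$ gives a second order scheme with a stencil of width $O(h^{2/3})$. Then $A\lesssim h^{-2/3}$ for $d=2$, $A\lesssim h^{-1/3}$ for $d=3$, and $A\lesssim1$ for $d\ge4$. For the five point Laplacian, the corresponding figure is $h^{-2}$, or $h^{-1}$ with optimal over-relaxation [2]. Our constants are large, and no claim is made about grids of practical size.

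*Proof.* **1. Directions.** We need a finite set $E\subset\mathbb Z^d\setminus\{0\}$, containing the coordinate vectors, with two properties. First, for $n=1,\dots,4$, the powers $(\omega\cdot e)^n$, $e\in E$, span the homogeneous polynomials of degree $n$ in $\omega\in\mathbb R^d$. Second,

$$a(x,u)=\sum_{e\in E}\lambda_e(x,u)\,ee^T,\qquad \lambda_e\asymp1,\quad\lambda_e\text{ continuous}.$$

Such decompositions go back to [12]. The convex cone generated by all the $ee^T$, $e\in\mathbb Z^d$, is dense in the non-negative definite cone, so it contains every positive definite matrix. Cover a compact neighbourhood of the range of $a$ by finitely many simplices with positive definite vertices. It then lies in a finitely generated subcone, and a triangulation of that subcone gives continuous non-negative coefficients. Enlarge $E$ so that it contains the coordinate vectors and has the first property. Finally, decompose $a-c\sum_Eee^T$ for a small $c>0$, and add $c$ to each coefficient.

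**2. Ideal moves.** A *phase* is a vector $J\in\{\pm1\}^E$. Put $\beta_J(\omega)=\sum_eJ_e(\omega\cdot e)^3$. Consider a move with displacement $Z$ which changes the phase from $J$ to $J'$. Its *symbol* is the Taylor polynomial of degree four of

$$\exp(\omega\cdot Z)\,(1+\beta_{J'}(\omega))-1-\beta_J(\omega).$$

The symbol lies in the space $\mathcal P$ of polynomials of degree at most four with no constant term.

For $e\in E$ and $z\in\{-2,1,2,3\}$, the *ideal move* $(e,z)$ has displacement $zJ_ee$. It reverses $J_e$ if $z$ is odd, and makes no other change of phase. With $s=J_e\,\omega\cdot e$, its symbol is

$$z\,s(1+\beta_J-s^3)+z^2\frac{s^2}2+\big(z^3+6(-1)^z-6\big)\frac{s^3}6+\big(z^4+24z(-1)^z\big)\frac{s^4}{24}.$$

For $z=-2,1,2,3$, the four coefficients form the columns of the matrix in the identity

$$\begin{pmatrix}-2&1&2&3\\4&1&4&9\\-8&-11&8&15\\-32&-23&64&9\end{pmatrix}\begin{pmatrix}245\\16\\117\\80\end{pmatrix}=\begin{pmatrix}0\\2184\\0\\0\end{pmatrix}.$$

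Let $(w_z)=(245,16,117,80)/1092$. With the positive weights $\lambda_ew_z$, the ideal symbols sum to $\omega^Ta\,\omega$.

The matrix has determinant $26208\ne0$. So the span of the ideal symbols contains $s^2,s^3,s^4$ and $s(1+\beta_J-s^3)$ for each $e$. It therefore contains all homogeneous polynomials of degrees 2, 3 and 4, and then also each $s$. Thus, for each $J$, the ideal symbols span $\mathcal P$.

**3. Inner points.** Let $M$ be a positive multiple of $2^{|E|}$, and let $m=M^d/2^{|E|}$. Label the residue classes of $h\mathbb Z^d$ modulo $Mh\mathbb Z^d$ by the pairs $(\ell,J)$, in any one-to-one way. Here $J$ is a phase and $\ell\in\{0,\dots,m-1\}$ is the clock value. Put $\delta=RMh$, where $R\ge\sqrt d$ is a fixed large integer. We suppose throughout that $\delta$ is small.

Call $x\in S$ *inner* if its distance from $\partial D$ exceeds $(3\max_E|e|+1)\delta$. Let such a point have the label $(\ell,J)$. For each ideal move $(e,z)$, with new phase $J'$, let $y_{e,z}$ be a grid point with label $(\ell-1\bmod m,\,J')$ nearest to $x+\delta zJ_ee$. It is within $\delta\sqrt d/R$ of that point, and so lies in $D$. Let $\Phi_{e,z}$ be the symbol of the move with displacement $(y_{e,z}-x)/\delta$ and new phase $J'$. It differs from the ideal symbol by $O(1/R)$.

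For large $R$, the linear map $b\mapsto\sum b_{e,z}\Phi_{e,z}$ is therefore onto $\mathcal P$, with a uniformly bounded right inverse. Use this inverse to correct the weights $\lambda_ew_z$ by $O(1/R+\delta)$. We obtain weights $b_{e,z}(x,u)\asymp1$, continuous in $u$, with

$$\sum b_{e,z}\Phi_{e,z}=\omega^Ta\,\omega+\delta f\cdot\omega .$$

The chain moves to $y_{e,z}$ with probability $b_{e,z}/\sum b$, and $t=\delta^2/\sum b\asymp\delta^2$.

For a test function $V$, put $W=V+\delta^3\beta_J(\nabla)V$ at grid points of $D$ with phase $J$, and $W=V$ on $\partial D$. By Taylor's formula,

$$W(y_{e,z})-W(x)=\Phi_{e,z}(\delta\nabla)V(x)+O(\delta^5\|V\|).$$

Hence, at inner points,

$$\sum_yp_{xy}(u)W(y)-W(x)=t\,L^uV(x)+O(\delta^5\|V\|). \tag{4}$$

**4. The boundary layer.** At the other points of $S$ we use unequal arms, as in [13]. Since $\partial D$ is smooth, there is a fixed integer $R'$ such that, from each of these points, some coordinate segment of length $R'\delta$ meets $\partial D$. For $e\in E$, let $\rho_\pm$ be the smaller of $R'\delta$ and the first $\rho>0$ with $x\pm\rho e\in\partial D$. The point $x\pm\rho_\pm e$ either belongs to $S$, or lies on $\partial D$ and is made a boundary state. Give it the rate

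$$\frac{2\lambda_e}{\rho_\pm(\rho_++\rho_-)},$$

and add $\max(\pm f_l,0)/\rho_\pm$ when $e$ is the $l$-th coordinate vector. These rates reproduce $L^uV$ up to $O(\delta\|V\|)$.

Let $t$ be the reciprocal of the total rate, and let the probabilities be the rates multiplied by $t$. Since $t\lesssim\delta^2$ and $|W-V|\lesssim\delta^3\|V\|$, in the layer we have

$$\sum_yp_{xy}(u)W(y)-W(x)=t\,L^uV(x)+O(\delta^3\|V\|). \tag{5}$$

The total rate into $S$ is $\lesssim\delta^{-2}$, and the rate into $\partial S$ is $\gtrsim\delta^{-2}$. So each step from the layer is absorbed with probability $\gtrsim1$. Under any policy, the expected number of such steps is $O(1)$.

**5. Accuracy.** Choose $V=\exp(\kappa x_1)$ times a constant, with $\kappa$ and the constant so large that $L^uV\ge1$ for all $u$. By (4) and (5), the expected increment of the bounded function $W$ is $\gtrsim\delta^2$ at inner points, and is at least $-O(\delta^3)$ in the layer. Hence every policy is absorbed, after $O(\delta^{-2})$ steps on average.

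Now sum (4) and (5) along the chain, for an arbitrary test function. This gives

$$|C_V^\pi-V|\lesssim(\delta^3+\delta^{-2}\delta^5)\|V\|.$$

By Lemma 1, the scheme has accuracy $c_2\delta^3$ for a constant $c_2$. Take the largest admissible $M$ with $c_2\delta^3\le\varepsilon$. It exists if $c_1$ is large, and then $\delta\asymp\varepsilon^{1/3}$.

**6. The ordering.** Order $S$ by increasing clock value. Call a step $i\to j$ an *ascent* if $j\in S$ and $j\ge i$. A step from an inner point can be an ascent only if $\ell=0$. So a run of $n$ consecutive steps from inner points contains at most $1+n/m$ ascents. The runs are separated by steps from the layer.

Let $g(i)$ be one plus the largest expected number of ascents from $i$, over all policies. Since $m\asymp(\delta/h)^d$,

$$A:=\max_i g(i)\lesssim1+\delta^{-2}/m\lesssim1+h^d\delta^{-d-2}.$$

The dynamic programming equation for this maximum gives, for every $u$,

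$$g(i)\ge\sum_{j<i}p_{ij}(u)g(j)+\sum_{j\ge i}p_{ij}(u)(g(j)+1),$$

where the sums are over $S$. We finish with the usual weighted norm argument. Put $\rho=A/(A+1)$, so that $g\le\rho(g+1)$, and suppose that $|C_n-C|\le c\,g$. By induction on $i$,

$$|C_{n+1}(i)-C(i)|\le c\max_u\Big\{\sum_{j<i}p_{ij}(u)\rho\,g(j)+\sum_{j\ge i}p_{ij}(u)g(j)\Big\}\le c\rho\,g(i).$$

Since $1\le g\le A$, (3) follows. Q.E.D.

In case (P), the last coordinate serves as the clock.

**Theorem 2.** *Assume (P). For all small $\varepsilon$ there is a scheme of accuracy $\varepsilon$ with $O(\varepsilon^{-(d+2)/3})$ interior states, and $O(1)$ successors for each state and control, for which one sweep solves (1) exactly.*

*Proof.* Write $x=(x',x_d)$ and $L^u=L'+f_d\partial_d$. Apply Steps 1–4 in $\Omega$, with $M=2^{|E|}$ and with the coefficients of $L'$ frozen at $(x,u)$. This gives a transition law $p'$ for $x'$, and a time $t'\lesssim\delta^2$. At inner points, $t'\asymp\delta^2$.

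Let $x_d$ range over the multiples of $\eta=1/\lceil\delta^{-3}\rceil$ in $(0,1)$. There are $O(\delta^{-d-2})$ interior states. Put

$$t=\eta/f_d\quad\text{if } x' \text{ is inner},\qquad t=\min\{t',(1-x_d)/f_d\}\quad\text{otherwise}.$$

Then $t\le t'$ for small $\delta$. In one step, $x'$ moves according to $p'$ with probability $t/t'$, and otherwise stays where it is. Independently, $x_d$ increases by an amount $s$. This amount is $\max(\eta,f_dt)$, rounded at random to an adjacent multiple of $\eta$ so as to preserve the mean. Thus $\eta\le s\le1-x_d$. The chain is absorbed when $x'\in\partial\Omega$ or $x_d=1$. Since $x_d$ always increases, one sweep in order of decreasing $x_d$ is exact.

Define $W$ as before on each level of $x_d$, using derivatives in $x'$, and let $\|V\|\le1$. Given $s$, the expected increment of $W$ is

$$W(x',x_d+s)-W(x)+\frac t{t'}\big[t'L'V(x',x_d+s)+O(\delta^n)\big],$$

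where $n=5$ at inner points and $n=3$ in the layer.

At inner points $s=\eta=f_dt$, so this equals $tL^uV(x)+O(t\delta^3)$. The sum of $t$ over such steps is at most $1/\min f_d$. In the layer, $s=O(\delta^2)$ and $Es=f_dt+O(\delta^3)$, so the mean increment is $tL^uV(x)+O(\delta^3)$. A step from the layer is absorbed with probability $\gtrsim1$ if $t=t'$, and with probability one otherwise. Summation gives $|C^\pi_V-V|\lesssim\delta^3$ for every policy. Apply Lemma 1, with $\delta$ a small multiple of $\varepsilon^{1/3}$. Q.E.D.

## III. A Probabilistic Bound on the Jumps of an Accurate Scheme.

Consider any scheme of accuracy $\varepsilon$, where $\varepsilon$ is small. Fix a control $u_0$ with $a_{11}(\cdot,u_0)>0$ on $\bar D$, and drop it from the notation. Let $X_n$ be the chain, $\sigma$ its absorption time, $y_n=x_{X_n}$ and $t_n=t_{X_n}$.

The process $C_V(X_n)-\sum_{l<n}t_lLV(y_l)$, stopped at $\sigma$, is a martingale. By Lemma 1, for each stopping time $N\le\sigma$,

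$$\Big|EV(y_N)-V(y_0)-E\sum_{n<N}t_nLV(y_n)\Big|\le2\varepsilon\|V\|. \tag{6}$$

For a quantity $Y$ attached to a step, let $\langle Y\rangle$ be the expectation of its sum over all steps before absorption. The initial state is arbitrary. An exponential $V$ with $LV\ge1$ in (6) gives

$$\langle t\rangle\lesssim1. \tag{7}$$

Let $\xi(i)\in\mathbb R^d$ have as its components the numbers $C_V(i)$, where $V$ runs through the coordinate functions. Let $\Delta\xi$ be its increment in one step. Then

$$|\xi(i)-x_i|\lesssim\varepsilon,\qquad E_i\,\Delta\xi=t_if(x_i). \tag{8}$$

**Lemma 2.** *We have $\langle|\Delta\xi|^4\rangle\lesssim\varepsilon^{2/3}$ and $\langle t^2\rangle\lesssim\varepsilon^{2/3}$. If $a_{dd}\equiv0$ and $f_d$ does not vanish on $\bar D$, then $\langle t^2\rangle\lesssim\varepsilon$.*

*Proof.* Fix one coordinate. Write $\xi,\Delta,f$ for the corresponding components of $\xi,\Delta\xi,f$, and $a$ for the corresponding diagonal entry. Let $g$ be a polynomial of degree at most four in this coordinate. The linear functional $g\mapsto C_g(i)-g(\xi(i))$ has norm $O(\varepsilon)$, and it vanishes on affine $g$. Hence

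$$C_g=g(\xi)+\alpha\frac{g''(\xi)}2+\beta\frac{g'''(\xi)}6+\gamma\frac{g''''(\xi)}{24},$$

where $\alpha,\beta,\gamma$ are functions of the state, independent of $g$, and of size $O(\varepsilon)$.

Let $\alpha_+,\beta_+,\gamma_+$ be their values at the next state. Use $E_iC_g(X_1)-C_g(i)=t_iLg(x_i)$ with $g=(\,\cdot-\xi(i))^n$, for $n=2,3,4$. This gives

$$E_i[\Delta^2+\alpha_+-\alpha]=2at+O(\varepsilon t), \tag{9}$$

$$E_i[\Delta^3+3\alpha_+\Delta+\beta_+-\beta]=O(\varepsilon t), \tag{10}$$

$$E_i[\Delta^4+6\alpha_+\Delta^2+4\beta_+\Delta+\gamma_+-\gamma]=O(\varepsilon t). \tag{11}$$

By (8), we may replace $\alpha_+\Delta$ in (10) by $(\alpha_+-\alpha)\Delta$, and $\beta_+\Delta$ in (11) by $(\beta_+-\beta)\Delta$.

Put $Q=\langle\Delta^4\rangle$, which is finite. Summing (9) and using (7) gives $\langle\Delta^2\rangle\lesssim1$. Next, sum the identity

$$(\alpha_+-\alpha)^2=\alpha_+^2-\alpha^2-2\alpha(\alpha_+-\alpha).$$

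The first two terms telescope, and $|E_i(\alpha_+-\alpha)|\lesssim E_i\Delta^2+t$ by (9). So $\langle(\alpha_+-\alpha)^2\rangle\lesssim\varepsilon$. The same identity for $\beta$, with (10) and the Schwarz inequality, gives

$$\langle(\beta_+-\beta)^2\rangle\lesssim\varepsilon^2+\varepsilon\big\langle|\Delta|^3+|\alpha_+-\alpha||\Delta|\big\rangle\lesssim\varepsilon\,(Q^{1/2}+\varepsilon^{1/2}).$$

Finally, summing (11),

$$Q\lesssim\varepsilon+\big\langle|\beta_+-\beta||\Delta|\big\rangle\lesssim\varepsilon^{1/2}(Q^{1/4}+\varepsilon^{1/4}).$$

Either $Q\le\varepsilon$, or $Q^{3/4}\lesssim\varepsilon^{1/2}$. In both cases $Q\lesssim\varepsilon^{2/3}$. This holds for each coordinate.

For the first coordinate, (9) gives $t\lesssim E_i\Delta^2+\varepsilon$. Hence $t^2\lesssim E_i\Delta^4+\varepsilon t$, and $\langle t^2\rangle\lesssim\varepsilon^{2/3}$. Under the last hypothesis of the lemma, use the $d$-th coordinate. Then (8) gives $t^2\lesssim E_i\Delta^2$, while (9) gives $\langle\Delta^2\rangle\lesssim\varepsilon$. Q.E.D.

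**Corollary.** *Suppose that $a_{11}(\cdot,u_0)>0$ on $\bar D$ and that $h$ is small. If a scheme with $S=D\cap h\mathbb Z^d$ has accuracy $\varepsilon$, then $\varepsilon\gtrsim h^3$, whatever its stencil.*

*Proof.* We may suppose that $\varepsilon/h$ is small. Start at a state whose distance from $\partial D$ is $\gtrsim1$. Then (6), with $V=|x-y_0|^2$, gives $\langle t\rangle\gtrsim1$, and (9) gives $\langle|\Delta\xi|^2\rangle\gtrsim1$. Each step other than the last has $\Delta\xi=0$ or $|\Delta\xi|\ge h/2$. Thus

$$1\lesssim h^{-2}\langle|\Delta\xi|^4\rangle+h^2\lesssim h^{-2}\varepsilon^{2/3}+h^2 .$$

Q.E.D.

## IV. Lower Bounds for an Arbitrary Sequence of Updates.

**Theorem 3.** *Suppose that, for some $u_0$ and some $r\ge1$, the leading $r\times r$ block of $a(\cdot,u_0)$ is positive definite on $\bar D$. Let $\theta>0$. There is an $\varepsilon_0>0$ such that the following holds for every scheme of accuracy $\varepsilon\le\varepsilon_0$.*

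*Let $k\le1$ and $B=0$, and start from zero. If some sequence of $K$ updates produces a value of at least $\theta$ at some state, then*

$$K\gtrsim\varepsilon^{-(r+2)/3}.$$

*If also $a_{dd}(\cdot,u_0)\equiv0$ and $f_d(\cdot,u_0)$ does not vanish on $\bar D$, then*

$$K\gtrsim\varepsilon^{-(r+3)/3}.$$

**Remark.** The sequence may be chosen adaptively, or with knowledge of the solution. The bound already applies to computing one value, of a fixed positive size, to within a factor of two. Under (N), take $r=d$ in the first bound. Under (P), take $r=d-1$ in the second. Both give $\varepsilon^{-(d+2)/3}$, so Theorem 2 is sharp.

*Proof.* Keep the sequence of updated states, but always use the control $u_0$, and replace $k$ by 1. This can only increase the computed values, so it suffices to treat this linear problem.

Put $\delta=\varepsilon^{1/3}$. Let $\nu=\delta^2$ in the first case and $\nu=\delta^3$ in the second, so that $\langle t^2\rangle\lesssim\nu$. We will show that $K\gtrsim\nu^{-1}\delta^{-r}$. In this proof, $\xi$ and $f$ are restricted to their first $r$ components.

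**1. A chain on the updates.** Take as *nodes* the updates $1,\dots,K$, together with one *terminal* node for each state. A node inherits the values of $\xi$ and $t$ from its state. From an update $v$ of the state $i$, choose $j$ with probability $p_{ij}$. Then move to the latest update of $j$ before $v$, or to the terminal node of $j$ if there is none.

This chain $Y_n$ always moves to an earlier node, and it reaches a terminal node at a time $\zeta\le K$. Its states follow the chain $X_n$, for which $\zeta\le\sigma$ is a stopping time. By induction, the value computed by update $v$ is $E_v\sum_{n<\zeta}t_n$. Let $v_*$ be an update with value at least $\theta$.

Write $\xi_n=\xi(Y_n)$. For $n<\zeta$, let $N(n)$ be the first $l>n$ such that

$$l=\zeta,\quad\text{or}\quad t_n+\dots+t_{l-1}\ge\delta^2,\quad\text{or}\quad|\xi_l-\xi_n|\ge\delta .$$

Write $N=N(0)$, and define

$$s(v)=E_v\sum_{n<N}t_n,\qquad q(v)=E_v\sum_{n<N}|\xi_{n+1}-\xi_n|^4,\qquad b(v)=P_v\{N=\zeta\}.$$

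Let $\Lambda\ge1$ be a constant, to be chosen. Call an update $v$ *good* if

$$t(v)\le\Lambda\nu,\qquad q(v)\le\Lambda^2\delta^4,\qquad b(v)\le\tfrac12 .$$

Let $\chi$ be the indicator function of the good updates.

**2. Little time is spent at the other updates.** Start at $v_*$. The expected sum of those $t_n$ which exceed $\Lambda\nu$ is at most $\langle t^2\rangle/(\Lambda\nu)\lesssim1/\Lambda$.

Let $\bar t_n=t_n$ if $t_n\le\Lambda\nu$, and $\bar t_n=0$ otherwise. For each $l<\zeta$, the definition of $N(n)$ gives

$$\sum_{n:\ n\le l<N(n)}\bar t_n\le\delta^2+\Lambda\nu\le2\Lambda\delta^2. \tag{12}$$

By the Markov property, (12) and Lemma 2,

$$E\sum_{n<\zeta}\bar t_n\,q(Y_n)\le2\Lambda\delta^2\langle|\Delta\xi|^4\rangle\lesssim\Lambda\delta^4 .$$

In the same way, (12) with $l=\zeta-1$ gives $E\sum_{n<\zeta}\bar t_n\,b(Y_n)\le2\Lambda\delta^2$.

The expected sum of $t_n$ over updates which are not good is therefore at most $O(1/\Lambda)+4\Lambda\delta^2$. Fix $\Lambda$ large, and then take $\varepsilon_0$ small. We obtain

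$$E_{v_*}\sum_{n<\zeta}t_n\chi(Y_n)\ge\theta/2. \tag{13}$$

From now on, constants may depend on $\Lambda$.

**3. From a good update, the chain spreads in all $r$ directions.** Start at a good $v$, and put $Z=\xi_N-\xi_0$. We claim that

$$s(v)\lesssim\delta^2,\qquad E_v|\omega\cdot Z|\gtrsim\delta|\omega|\quad(\omega\in\mathbb R^r). \tag{14}$$

Since $|Z|\le\delta+|\xi_N-\xi_{N-1}|$, we have $E|Z|^4\le8\delta^4+8q(v)\lesssim\delta^4$.

Let $|\omega|=1$. Apply (6) to $V=(\omega\cdot(x-\xi_0))^2$, a function of the first $r$ coordinates. For $n<N$ we have $LV(y_n)=2\omega^Ta(y_n)\,\omega+O(\delta)\asymp1$. Hence

$$E(\omega\cdot Z)^2\lesssim s(v)+\varepsilon,\qquad s(v)\lesssim E(\omega\cdot Z)^2+\varepsilon. \tag{15}$$

The second inequality gives $s(v)\lesssim\delta^2$. Since $b(v)\le\frac12$, we have $s(v)+E|Z|^2\ge\delta^2/2$. As $\varepsilon=\delta^3$, the first inequality in (15) now gives $s(v)\gtrsim\delta^2$, and then the second gives $E(\omega\cdot Z)^2\gtrsim\delta^2$. By Hölder's inequality,

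$$E|\omega\cdot Z|\ge\big(E(\omega\cdot Z)^2\big)^{3/2}\big(E(\omega\cdot Z)^4\big)^{-1/2}\gtrsim\delta .$$

This proves (14).

**4. Counting.** By (7), there is a constant $\kappa>0$ with $\kappa\langle t\rangle\le\theta/4$. Put

$$w(v)=E_v\sum_{n<\zeta}t_n(\chi(Y_n)-\kappa),\qquad F_\omega(v)=w(v)+\omega\cdot\xi(v).$$

Then $w=0$ at terminal nodes, and $w(v_*)\ge\theta/4$ by (13). Let $\omega$ range over a ball $\mathcal B\subset\mathbb R^r$ about the origin. Its radius is a constant so small that $|\omega\cdot f|\le\kappa$, and $\omega\cdot\xi$ varies by at most $\theta/8$ over all states. By (8), for every update $v$,

$$F_\omega(v)-E_vF_\omega(Y_1)=t(v)\,(\chi(v)-\kappa-\omega\cdot f)\le t(v)\chi(v). \tag{16}$$

Let $H_v(\omega)$ be the maximum of $F_\omega$ over the terminal nodes and the updates $1,\dots,v$. Then

$$H_K(\omega)-H_0(\omega)\ge\theta/8\qquad(\omega\in\mathcal B). \tag{17}$$

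Let $G_v=\{\omega\in\mathcal B:H_v(\omega)>H_{v-1}(\omega)\}$, and take $\omega\in G_v$. Then $F_\omega(v)=H_v(\omega)$, while $F_\omega\le H_{v-1}(\omega)$ at every node that the chain can visit after $v$. This has two consequences.

First, by (16), $v$ is good and $H_v(\omega)-H_{v-1}(\omega)\le\Lambda\nu$.

Second, for the chain started at $v$, the random variable $\Gamma_\omega=F_\omega(v)-F_\omega(Y_N)$ is non-negative. Summing (16) shows that its mean is at most $s(v)$. If $\omega'$ also lies in $G_v$, then (14) gives

$$\delta|\omega-\omega'|\lesssim E|(\omega-\omega')\cdot Z|=E|\Gamma_\omega-\Gamma_{\omega'}|\le2s(v)\lesssim\delta^2 .$$

So $G_v$ has diameter $O(\delta)$.

Each update therefore raises $\int_{\mathcal B}H\,d\omega$ by $O(\nu\delta^r)$. By (17), the total rise is $\gtrsim1$. Hence $K\gtrsim\nu^{-1}\delta^{-r}$. Q.E.D.

It remains to show that the logarithm is needed in the nondegenerate case. Assume (N), and let $a(\cdot,u_0)$ and $f(\cdot,u_0)$ be smooth on $\bar D$ for some $u_0$. Let $\tau$ solve $L^{u_0}\tau=-1$ with zero boundary values. By the Schauder theory and Hopf's lemma [14], $\tau$ is smooth on $\bar D$, is positive in $D$, and has a nonzero gradient on $\partial D$. It solves (\*) for the data

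$$k(x,u)=\max\{1,-L^u\tau(x)\},\qquad B=0. \tag{18}$$

**Theorem 4.** *Under these hypotheses, let $\theta>0$. There is an $\varepsilon_0>0$ such that the following holds for every scheme of accuracy $\varepsilon\le\varepsilon_0$. Use the data (18), and start from zero. If $K$ updates bring the value at some state $i$ with $\tau(x_i)\ge\theta$ to within $\sqrt\varepsilon$ of $\tau(x_i)$, then*

$$K\gtrsim\varepsilon^{-(d+2)/3}\log(1/\varepsilon).$$

**Remark.** On the grid $D\cap h\mathbb Z^d$, this requires $\gtrsim h^d\varepsilon^{-(d+2)/3}\log(1/\varepsilon)$ sweeps, for every scheme and every ordering. So the number of sweeps given by Theorem 1 is optimal throughout the range $c_1h^3\le\varepsilon\le h^{3d/(d+2)}$, for small $h$. This range contains $\varepsilon=h^2$ when $d\le4$.

*Proof.* As before, the computed values are at most those for the control $u_0$ and $k=1$. The discrete solution of this linear problem is $T=C_\tau=\tau+O(\varepsilon)$. Let $e$ be $T$ minus the current iterate. It starts at $T$ and vanishes on $\partial S$. An update of $i$ replaces $e(i)$ by $(Pe)(i)=\sum_jp_{ij}e(j)$. This operation is linear, preserves order, and does not increase the maximum norm. It also preserves the inequalities $e\ge0$ and $e\ge Pe$, which hold for $T$.

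Put $W=\tau+\mu\tau^2$. Then

$$LW=-1-2\mu\tau+2\mu\,\nabla\tau^Ta\,\nabla\tau .$$

We can therefore fix $\mu>0$ and $\theta_0>0$ so that $LW\ge0$ wherever $\tau\le\theta_0$. At the corresponding interior states, $C_W\le PC_W$. Choose a constant $c_0\in(0,\frac12]$ such that $c_0C_W\le\theta_0/2$ at all states.

Apply Theorem 3 with the level $\theta_0/4$. There is an integer $K_0\gtrsim\varepsilon^{-(d+2)/3}$ such that any block of at most $K_0$ updates carries $T$ into a vector $e\ge T-\theta_0/4$. For small $\varepsilon$, the function $e-c_0C_W$ is then non-negative where $\tau>\theta_0$, and vanishes on $\partial S$. At the remaining states it is at least its own $P$-average. By the minimum principle for an absorbing chain, it is non-negative everywhere. Since $W\ge\tau$,

$$e\ge c_0T-O(\varepsilon).$$

This holds for every such block. By linearity and preservation of order, the error after $n$ blocks is at least

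$$c_0^{\,n}T-O(\varepsilon)(1+c_0+c_0^2+\cdots).$$

Take $n=\lceil K/K_0\rceil$. The hypothesis gives $c_0^{\,n}\lesssim\sqrt\varepsilon$, so $n\gtrsim\log(1/\varepsilon)$. Q.E.D.

**A Remark on the Scope of the Results.** The lower bounds concern equations of the form (1) and the updates of Part I. They do not cover schemes which average $k$ over several points, nor over-relaxation, multigrid, elimination, or a starting vector supplied by another computation. The error bounds are for $C^5$ solutions. For degenerate equations outside (P) which satisfy its hypothesis, Theorem 3 gives a lower bound, but we have not shown that it is attained.
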